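\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\prob}{\mathscr P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\eeta}{{\boldsymbol\eta}}
\newcommand{\ev}{\mathsf e}
\newcommand{\E}{\mathscr E}
\newcommand{\bS}{\boldsymbol S}
\DeclareMathOperator{\Mul}{Mul}
\DeclareMathOperator{\dist}{dist}

\title[Semicontinuity for multiagent costs with aggregation]{A short proof of semicontinuity for multiagent costs with simultaneous aggregation}
\author{Claude}
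\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bonafini, Cavagnari and Marigonda on the lower semicontinuity of non-local costs depending on a time-dependent multiplicity. We deduce the existence of minimizers under a local integrable bound on the velocities, and show by an example that this bound cannot simply be omitted.
\end{abstract}

\maketitle

\section{Introduction}

Bonafini, Cavagnari and Marigonda \cite{BCM} study a control problem in which agents pay less when they occupy the same point at the same time. Its unknown is a probability measure on paths (cf.\ also \cite{CMR}). Their central result, Theorem 3.4 in \cite{BCM}, is the lower semicontinuity of a general class of costs depending on this measure, on positions and velocities, and on the mass found at each position. Their proof rests on the strong--weak semicontinuity theorem of Ioffe \cite{Iof}, quoted from \cite{But} in a version for functions with values in a metric space. It also uses a Fatou lemma for varying measures and a result on set-valued maps.

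Here we prove the theorem in full without quoting any of these results. As in \cite{BCM}, we treat first the multiplicity, then a single path, and then the integral over paths. The main simplification is in the second step, where the difficulty lies. A bounded sequence in $L^1$ approaches, in measure, the set of its own pointwise cluster points. For the sequence of pairs (velocity, cost), these points belong to the epigraph of the limit integrand. The epigraph is convex, so Mazur's lemma and Fatou's lemma conclude the argument. Even for weak convergence in $L^1$, we need no Dunford--Pettis theorem, coercive perturbation, affine approximation of the integrand, measurable selection or Young measures.

The use of Mazur's lemma in this subject is classical (cf.\ e.g.\ \cite{Ber} and Chapter VIII of \cite{ET}). The closest precedents are the closure theorems of Cesari and Suryanarayana \cite{CS}, which combine it with hypotheses making the distance from suitable convex sets tend to zero. In our argument this convergence is automatic. Pointwise cluster sets appear in work of Artstein \cite{Art} and Balder \cite{Bal}, and the observation above is an elementary counterpart of the fact that a limit Young measure is carried by these sets. A different, longer elementary proof of weak semicontinuity, for continuous integrands, is given in \cite{RS}.

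The main result is Theorem \ref{thm:lsc}, and the existence of minimizers follows in Theorem \ref{thm:ex}. For existence we require explicitly a weak growth condition on the dynamics. In \cite{BCM}, growth is mentioned only among the sufficient conditions for compactness of the admissible set, and Theorem 3.6 there asserts existence from compactness alone. Example \ref{ex} shows that this assertion needs an additional hypothesis. The Dynamic Programming Principle of \cite{BCM} is independent of these results and is not discussed here.

\section{Preliminaries and settings}

For a separable metric space $\X$, let $\prob(\X)$ be the set of Borel probability measures on $\X$. It carries the narrow topology, defined by duality with bounded continuous functions, which is metrizable (cf.\ Remark 5.1.1 in \cite{AGS}). We write $\prob_2(\X)$ for the measures with finite second moment and $W_2$ for the Wasserstein distance. The symbol $\weakto$ stands for narrow convergence of measures and for weak convergence of functions.

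Throughout, $I=[a,b]$, the space $\Gamma_I:=C^0(I;\R^d)$ has the uniform norm, and $\ev_t(\gamma):=\gamma(t)$. We set $0\cdot\infty:=0$ and $\dist(p,\emptyset):=+\infty$. From functional analysis we use that a weakly convergent sequence in a Banach space is bounded, and that its limit is a norm limit of finite convex combinations of its terms (Mazur's lemma).

We call \emph{path space} a set $\X\subseteq AC(I;\R^d)$ with a separable metric such that
\begin{equation}\label{eq:path}
\gamma_n\to\gamma\text{ in }\X\quad\Longrightarrow\quad
\gamma_n\to\gamma\text{ in }\Gamma_I\ \text{ and }\ \dot\gamma_n\weakto\dot\gamma\text{ in }L^1(I;\R^d).
\end{equation}
The basic example is $W^{1,q}(I;\R^d)$, $1\le q<+\infty$, with its norm. A measure on $\X$ is also regarded as a measure on $\Gamma_I$. Since the inclusion is continuous, convergence in $\prob(\X)$ implies convergence in $\prob(\Gamma_I)$.

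The next three definitions come from \cite{BCM}.

\begin{definition}[Multiagent dynamics]\label{def:dyn}
Let $F:I\times\R^d\times\prob_2(\R^d)\rightrightarrows\R^d$ and $\mu\in\prob_2(\R^d)$. The admissible set $\bS_I(\mu)$ consists of the $\eeta\in\prob(\Gamma_I)$ with $\ev_{a\sharp}\eeta=\mu$ whose support contains only absolutely continuous solutions of
\[
\dot\gamma(t)\in F(t,\gamma(t),\ev_{t\sharp}\eeta)\qquad\text{for a.e. }t\in I.
\]
The standing assumption is that each $\bS_I(\mu)$ is a $W_2$-compact subset of $\prob_2(\Gamma_I)$.
\end{definition}

\begin{definition}[Multiplicity]
For $\eeta\in\prob(\Gamma_I)$, $t\in I$ and $y\in\R^d$, put
\[
\Mul_\eeta(t,y):=\eeta(\{\gamma:\gamma(t)=y\})=\ev_{t\sharp}\eeta(\{y\}).
\]
\end{definition}

\begin{definition}[Cost functional and variational problem]\label{def:cost}
Let $L:I\times\R^d\times\R^d\times\prob(\R^d)\to[0,+\infty]$ be Borel and convex in its third variable, with $L(t,\cdot,\cdot,\cdot)$ l.s.c.\ for a.e.\ $t$. Let $G:\R^d\times\prob(\R^d)\to[0,+\infty]$ be l.s.c., and let $\psi,\phi:[0,1]\to[0,+\infty]$ be l.s.c.\ and non-increasing. Put
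\begin{align*}
\E_{\psi,\phi}(\eeta):={}&\int\!\!\int_I\psi\big(\Mul_\eeta(t,\gamma(t))\big)\,L(t,\gamma(t),\dot\gamma(t),\ev_{t\sharp}\eeta)\dd t\dd\eeta(\gamma)\\
&+\int\phi\big(\Mul_\eeta(b,\gamma(b))\big)\,G(\gamma(b),\ev_{b\sharp}\eeta)\dd\eeta(\gamma).
\end{align*}
The problem is to minimize $\E_{\psi,\phi}$ on $\bS_{[0,T]}(\mu)$, for given $T>0$ and $\mu$.
\end{definition}

For the existence theorem only, we assume that for every integer $R\ge1$ there is a nonnegative $m_R\in L^1(I)$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:B}\tag{B}
|z|\le m_R(t)\quad\text{whenever } z\in F(t,x,\theta),\ |x|\le R,\ W_2(\theta,\delta_0)\le R.
\end{equation}
This follows from the usual growth condition $|z|\le m(t)(1+|x|+W_2(\theta,\delta_0))$ with $m\in L^1(I)$. The following example, which is not used in the proofs, explains why we ask for \eqref{eq:B}.

\begin{example}\label{ex}
Identify $\R^2$ with $\mathbb C$ and take $T=2$, $\psi=\phi\equiv1$ and $G(x,\theta)=|x|$. For $t\le1$, let $F$ be the closed unit ball and $L=0$. For $t>1$, let
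\[
F(t,x,\theta)=\begin{cases}\{ix/|x|^2\},&x\ne0,\\ \{0\},&x=0,\end{cases}
\qquad L(t,x,z,\theta)=|1-(x_1z_2-x_2z_1)|.
\]
After time $1$ every solution has constant modulus. It is therefore given by the flow $(\tau,x)\mapsto xe^{i\tau/|x|^2}$, which extends continuously by $0$ at $x=0$. Before time $1$ the solutions are the $1$-Lipschitz curves.

Consequently, on any $J=[a,b]\subseteq[0,2]$ the solutions form a closed subset of $\Gamma_J$ and satisfy $\|\gamma\|_\infty\le|\gamma(a)|+1$. Those starting in a compact set form a compact set, by the Arzel\`a--Ascoli theorem and the continuity of the flow. Thus, for every $\mu\in\prob_2(\R^2)$, the set $\bS_J(\mu)$ is non-empty, narrowly closed and tight, and has uniformly integrable second moments. Hence it is $W_2$-compact (cf.\ Proposition 7.1.5 in \cite{AGS}), and all the requirements of Definitions \ref{def:dyn} and \ref{def:cost} hold.

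Now take $\mu=\delta_0$. A solution $\gamma$ costs $|\gamma(1)|$ if $\gamma(1)\neq0$, and costs $1$ if $\gamma(1)=0$. So every admissible measure has positive cost. On the other hand, for $0<\varepsilon\le1$ the Dirac mass at the solution with $\gamma(t)=\varepsilon t$ on $[0,1]$ costs $\varepsilon$. There is no minimizer.

The mechanism is the classical loss of semicontinuity under uniform convergence with unbounded derivatives (cf.\ \cite{GM} for examples and history).
\end{example}

\section{Existence of minimizers}

The first lemma contains the main argument.

\begin{lemma}\label{lem:cluster}
Let $v_n\weakto v$ in $L^1(I;\R^d)$, and let $w_n\in L^1(I)$ be nonnegative with $\int_Iw_n\dd t\to c<+\infty$. For a.e.\ $t$, let $g_t:\R^d\to[0,+\infty]$ be convex and l.s.c., and suppose that every cluster point in $\R^{d+1}$ of the sequence $p_n(t):=(v_n(t),w_n(t))$ belongs to
\[
E_t:=\{(z,r)\in\R^d\times\R:\ g_t(z)\le r\}.
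\]
If $t\mapsto g_t(v(t))$ is measurable, then $\int_Ig_t(v(t))\dd t\le c$.
\end{lemma}

\begin{proof}
Let $M:=\sup_n\|p_n\|_{L^1}<+\infty$, and let $C_t$ be the set of cluster points of $\{p_n(t)\}_n$. By the Bolzano--Weierstrass theorem,
\[
d_n(t):=\min\{1,\dist(p_n(t),C_t)\}=\min\Big\{1,\liminf_{m\to\infty}|p_n(t)-p_m(t)|\Big\},
\]
so $d_n$ is measurable. For fixed $t$ and $R>0$ we have $d_n(t)\mathbf 1_{\{|p_n(t)|\le R\}}\to0$, since a bounded subsequence of $\{p_n(t)\}_n$ cannot stay away from $C_t$. By Markov's inequality and dominated convergence,
\[
\int_Id_n\dd t\le\int_{\{|p_n|\le R\}}d_n\dd t+\frac MR\ \xrightarrow[n\to\infty]{}\ \frac MR .
\]
As $R$ is arbitrary, $d_n\to0$ in $L^1$, hence a.e.\ along a subsequence $\{n_j\}_j$. Since $C_t\subseteq E_t$, we obtain $\dist(p_{n_j}(t),E_t)\to0$ for a.e.\ $t$.

By Mazur's lemma there is a finite convex combination $(V_k,W_k)$ of the functions $p_{n_j}$, $j\ge k$, with $\|V_k-v\|_{L^1}\le2^{-k}$. Then $V_k\to v$ a.e.\ and $\int_IW_k\dd t\to c$. The distance from a convex set is a convex function, so for a.e.\ $t$
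\[
\dist\big((V_k(t),W_k(t)),E_t\big)\le\sup_{j\ge k}\dist(p_{n_j}(t),E_t)\ \xrightarrow[k\to\infty]{}\ 0 .
\]
Thus, for a.e.\ fixed $t$, there are points $(z_k,r_k)\in E_t$ with $z_k\to v(t)$ and $r_k-W_k(t)\to0$. It follows that
\[
g_t(v(t))\le\liminf_{k\to\infty}g_t(z_k)\le\liminf_{k\to\infty}r_k=\liminf_{k\to\infty}W_k(t).
\]
Since $W_k\ge0$, Fatou's lemma gives the claim.
\end{proof}

The second lemma is well known (cf.\ \cite{FKZ} and Corollary 3.2 in \cite{BCM}). We prove it by the usual Lipschitz regularization, as in Section 5.1 of \cite{AGS}.

\begin{lemma}\label{lem:param}
Let $\X,\Lambda$ be separable metric spaces and let $H:\X\times\Lambda\to[0,+\infty]$ be l.s.c. Then $(\theta,\lambda)\mapsto\int_\X H(x,\lambda)\dd\theta(x)$ is l.s.c.\ on $\prob(\X)\times\Lambda$.
\end{lemma}

\begin{proof}
Let $\rho$ be the sum of the two distances. The functions
\[
H_k(p):=\min\Big\{k,\inf_{p'\in\X\times\Lambda}\big(H(p')+k\rho(p,p')\big)\Big\}
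\]
are bounded and $k$-Lipschitz, and they increase to $H$. If $\theta_n\weakto\theta$ and $\lambda_n\to\lambda$, then
\[
\int H(\cdot,\lambda_n)\dd\theta_n\ge\int H_k(\cdot,\lambda)\dd\theta_n-k\,d_\Lambda(\lambda_n,\lambda)\ \xrightarrow[n\to\infty]{}\ \int H_k(\cdot,\lambda)\dd\theta .
\]
Let $k\to\infty$ and use monotone convergence.
\end{proof}

We can now prove Theorem 3.4 of \cite{BCM}, which is the following statement with $\X=W^{1,q}(I;\R^d)$.

\begin{theorem}\label{thm:lsc}
Let $f:I\times\prob(\Gamma_I)\times\R^d\times\R^d\times[0,1]\to[0,+\infty]$ be Borel. Assume that $f(t,\eeta,y,z,s)$ is convex in $z$, non-increasing in $s$ and, for a.e.\ $t$, l.s.c.\ in $(\eeta,y,z,s)$. Let $1\le q<+\infty$. Then:
\begin{itemize}
\item[i)] the functional
\[
K(u,v,\eeta):=\int_If\big(t,\eeta,u(t),v(t),\Mul_\eeta(t,u(t))\big)\dd t
\]
is sequentially l.s.c.\ on $\Gamma_I\times L^q(I;\R^d)\times\prob(\Gamma_I)$, where the factors carry the uniform, weak and narrow topologies, respectively;
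\item[ii)] the functional $\eeta\mapsto\int K(\gamma,\dot\gamma,\eeta)\dd\eeta(\gamma)$ is l.s.c.\ on $\prob(\X)$ for every path space $\X$, in particular for $\X=W^{1,q}(I;\R^d)$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $\{(\gamma,t,y):\gamma(t)\ne y\}$ is open. Lemma \ref{lem:param}, applied to its characteristic function with $\Lambda=I\times\R^d$, shows that $1-\Mul_\eeta(t,y)$ is l.s.c. That is,
\begin{equation}\label{eq:usc}
(\eeta,t,y)\mapsto\Mul_\eeta(t,y)\quad\text{is upper semicontinuous.}
\end{equation}
In particular this map is Borel, so the integrand defining $K$ is measurable.

i) Let $(u_n,v_n,\eeta_n)$ converge to $(u,v,\eeta)$ in the stated sense. Since $I$ is bounded, $v_n\weakto v$ in $L^1$. We may assume that $c:=\liminf_nK(u_n,v_n,\eeta_n)$ is finite and, passing to a subsequence, that the values $K(u_n,v_n,\eeta_n)$ are finite and tend to $c$. Set
\begin{align*}
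s_n(t)&:=\Mul_{\eeta_n}(t,u_n(t)),& w_n(t)&:=f(t,\eeta_n,u_n(t),v_n(t),s_n(t)),\\
s(t)&:=\Mul_{\eeta}(t,u(t)),& g_t(z)&:=f(t,\eeta,u(t),z,s(t)).
\end{align*}
Fix $t$ such that $f(t,\cdot)$ is l.s.c. Then $g_t$ is convex and l.s.c., and \eqref{eq:usc} gives $\max\{s_n(t),s(t)\}\to s(t)$. If $(v_{n_j}(t),w_{n_j}(t))\to(z,r)$ along some subsequence, the monotonicity and semicontinuity of $f$ yield
\[
r\ge\liminf_{j\to\infty}f\big(t,\eeta_{n_j},u_{n_j}(t),v_{n_j}(t),\max\{s_{n_j}(t),s(t)\}\big)\ge g_t(z).
\]
Lemma \ref{lem:cluster} therefore gives $K(u,v,\eeta)=\int_Ig_t(v(t))\dd t\le c$.

ii) By \eqref{eq:path} and i) with $q=1$, the function $H(\gamma,\eeta):=K(\gamma,\dot\gamma,\eeta)$ is l.s.c.\ on $\X\times\prob(\Gamma_I)$. Apply Lemma \ref{lem:param} with $\Lambda=\prob(\Gamma_I)$, and take $\theta=\lambda=\eeta$.
\end{proof}

\begin{proposition}\label{prop:cost}
For every path space $\X$, the cost $\E_{\psi,\phi}$ is l.s.c.\ on $\prob(\X)$.
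\end{proposition}

\begin{proof}
The map $(t,\eeta)\mapsto\ev_{t\sharp}\eeta$ is continuous, and a product of l.s.c.\ functions with values in $[0,+\infty]$ is l.s.c. Hence $f(t,\eeta,y,z,s):=\psi(s)L(t,y,z,\ev_{t\sharp}\eeta)$ is Borel, non-increasing in $s$, and l.s.c.\ for a.e.\ fixed $t$. It is convex in $z$, even when $\psi(s)=+\infty$, since $\infty\cdot L=\sup_kkL$. So Theorem \ref{thm:lsc} ii) applies to the running cost.

By \eqref{eq:usc}, and since $\phi$ is l.s.c.\ and non-increasing, the integrand of the terminal cost is l.s.c.\ in $(\gamma,\eeta)$. Lemma \ref{lem:param} applies to it.
\end{proof}

In particular, $\E_{\psi,\phi}$ has a minimizer on every non-empty compact subset of $\prob(W^{1,q}(I;\R^d))$. Definition \ref{def:dyn} provides compactness only for the uniform distance on paths, and this is where \eqref{eq:B} enters.

\begin{theorem}[Existence of minimizers]\label{thm:ex}
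In the setting of Definitions \ref{def:dyn} and \ref{def:cost}, let $I=[0,T]$ and $\mu\in\prob_2(\R^d)$. If \eqref{eq:B} holds and $\bS_I(\mu)\ne\emptyset$, then $\E_{\psi,\phi}$ attains its minimum on $\bS_I(\mu)$.
\end{theorem}

\begin{proof}
By $W_2$-compactness there is $R_0$ such that $W_2(\ev_{t\sharp}\eeta,\delta_0)\le R_0$ for all $t\in I$ and $\eeta\in\bS_I(\mu)$. By \eqref{eq:B}, every admissible measure is supported in
\[
\X:=\big\{\gamma\in AC(I;\R^d):\ |\dot\gamma|\le m_R\text{ a.e., for all integers }R>\max\{R_0,\|\gamma\|_\infty\}\big\}.
\]
We check that $\X$ is closed in $\Gamma_I$ and is a path space for the uniform distance. Let $\gamma_n\in\X$ converge uniformly to $\gamma$, and fix an integer $R>\max\{R_0,\|\gamma\|_\infty\}$. For large $n$ we have $|\dot\gamma_n|\le m_R$ a.e., so in the limit $|\gamma(t)-\gamma(s)|\le\int_s^tm_R$ for all $s\le t$. Thus $\gamma$ is absolutely continuous with $|\dot\gamma|\le m_R$ a.e., and $\gamma\in\X$.

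Uniform convergence also gives $\int_I\zeta\cdot(\dot\gamma_n-\dot\gamma)\dd t\to0$ for every step function $\zeta$. Hence, for $\xi\in L^\infty(I;\R^d)$,
\[
\limsup_{n\to\infty}\Big|\int_I\xi\cdot(\dot\gamma_n-\dot\gamma)\dd t\Big|\le2\inf_\zeta\int_I|\xi-\zeta|\,m_R\dd t=0,
\]
because step functions are dense in $L^1(m_R\dd t)$. This proves \eqref{eq:path}.

A minimizing sequence has a subsequence converging in $W_2$, hence in $\prob(\Gamma_I)$, to some $\eeta\in\bS_I(\mu)$. By Tietze's theorem, bounded continuous functions on the closed set $\X$ have bounded continuous extensions to $\Gamma_I$. The subsequence therefore converges in $\prob(\X)$ as well, and $\eeta$ is a minimizer by Proposition \ref{prop:cost}.
\end{proof}

\end{document}
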